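# Unit Steps and Horizon-Independent Quadratic Convergence in Line-Search Filter Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove local quadratic convergence of the FilterDDP algorithm of Xu, Gould and Shames with its filter and line search active. Their theorem assumes that full steps are accepted. We show that acceptance is governed by a sharp threshold on a curvature ratio of the problem, above which the algorithm can converge only linearly. A second-order correction inside the forward pass removes the threshold. The quadratic rate then holds eventually on every run which has a regular solution as a limit point. We also determine how the constants depend on the horizon. With the value gradient in the Hessians, the radius and the rate constant are independent of the horizon, even in the maximum norm. With the original adjoint estimate they are governed by an open-loop gain, and the iteration count can grow linearly with the horizon.

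## I. Introduction

Motion planning through contact leads to optimal control problems (OCPs) with long horizons, unstable dynamics and nonlinear equality constraints. Differential dynamic programming (DDP) [3] is attractive for these problems because the cost of an iteration is linear in the horizon. Its quadratic rate is classical in the unconstrained case [4], and has been established for an interior point variant [5]. Explicit rates for a restricted class of dynamics are given in [6].

For equality constraints, Xu, Gould and Shames [1] introduced FilterDDP, which combines DDP with a line-search filter. Their main result [1, Thm. 3] is the estimate $\|\mathbf w^+-\mathbf w^\star\|\le M\|\bar{\mathbf w}-\mathbf w^\star\|^2$ for a full step near a solution, at a fixed horizon. They assume that the filter accepts this step and leave the general case open. Xu and Shames [2] have since proved that, with a restoration phase, all limit points are feasible and at least one is stationary. To our knowledge, no quadratic rate has been proved for the iterates which the line search actually selects.

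We supply this rate. Our main result, Theorem 1, states that near a regular solution the line search never backtracks, and

$$\|\mathbf w_{k+1}-\mathbf w^\star\|_p\le M\,\Gamma\,\|\mathbf w_k-\mathbf w^\star\|_\infty\|\mathbf y_k-\mathbf y^\star\|_p,\qquad 1\le p\le\infty,$$

where $\mathbf y$ is the primal part of $\mathbf w$. It improves on [1] in three ways.

1. **Acceptance is proved.** We require the switching exponents to satisfy $s_{\mathcal L}\ge s_\theta$. The original algorithm also needs $\gamma_{\mathcal L}\chi<1-\gamma_\theta$, where $\gamma_{\mathcal L},\gamma_\theta$ are the filter margins and $\chi$ is a curvature ratio. Our stagewise correction removes this second condition.
2. **The dependence on the horizon is explicit.** The radius is $\epsilon/\Gamma$, and neither $\epsilon$ nor $M$ depends on the horizon. The factor $\Gamma$ is an open-loop gain for the Hessians of [1], and equals $1$ for the classical DDP Hessians.
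3. **The history of the filter is arbitrary.** A run from any starting point which has the solution as a limit point converges to it quadratically (Theorem 2).

Sec. V shows that the condition on the exponents, the threshold on $\chi$ and the factor $\Gamma$ are all sharp. In particular, the full-step assumption of [1] can fail at every iteration.

The closest acceptance result in nonlinear programming is due to Wächter and Biegler [7]. They use the cost in the filter, a second-order correction and the stronger condition $s_{\mathcal L}>2s_\theta$, and they assume that the iterates converge. We borrow their device of waiting for a record value of an auxiliary function. Ulbrich [9] showed that a trust-region filter based on the Lagrangian and a modified infeasibility measure needs no correction; see [10] for a line-search method of this kind. Horizon-uniform Riccati bounds were obtained by Na and Anitescu [11], and Lemma 1 is a version with stage constraints. The benefit of closed-loop adjoints for unstable systems is familiar from Hauser's projection operator method [13].

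### A. Notation

Let $[N]=\{1,\dots,N\}$. We write $|\cdot|$ for the Euclidean norm and the norms it induces on linear and bilinear maps, and $|\cdot|_1$ for the 1-norm of a vector. For a sequence $d=(d_t)$, $\|d\|_p$ is the $\ell_p$ norm of $(|d_t|)$. Gradients of scalar functions are columns. Superscripts $x,u,y,\phi$ select blocks of a vector, or column blocks of a Jacobian.

## II. Discrete-Time Optimal Control

### A. Problem Formulation

With $y_t=(x_t,u_t)\in\mathbb R^{n_x}\times\mathbb R^{n_u}$, the problem is

$$\begin{aligned}\text{minimise}\quad&\textstyle\sum_{t=1}^N\ell_t(y_t)\\ \text{subject to}\quad&x_1=\hat x_1,\quad x_{t+1}=f_t(y_t)\ \ (t<N),\quad c_t(y_t)=0\ \ (t\in[N]).\end{aligned}\tag{1}$$

We set $f_N=0$. Let $\phi_t\in\mathbb R^{n_c}$ be the multiplier of $c_t$, and let $w_t=(y_t,\phi_t)$. We call $\mathbf w=(w_t)$ a *trajectory* if it satisfies the initial condition and the dynamics. A trajectory is *feasible* if, in addition, $c_t(y_t)=0$ for all $t$.

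### B. Optimality Conditions

Let $h_t(w,\lambda)=\ell_t(y)+\phi^\top c_t(y)+\lambda^\top f_t(y)$. A feasible trajectory $\mathbf w^\star$ is a Karush–Kuhn–Tucker (KKT) point if there are $\lambda_t^\star$, with $\lambda^\star_{N+1}=0$, such that

$$\nabla_yh_t(w_t^\star,\lambda^\star_{t+1})=(\lambda_t^\star,0),\qquad t\in[N].\tag{2}$$

The second-order conditions concern the matrices

$$F_t^\star=\nabla f_t(y_t^\star),\qquad D_t^\star=\nabla c_t(y_t^\star),\qquad W_t^\star=\nabla^2_{yy}h_t(w_t^\star,\lambda^\star_{t+1}).$$

We state them for general *data* $(F_t,D_t,W_t)$ on an interval $t_0\le t\le N$, with $W_t$ symmetric. Let $\mathcal T_t(\xi)$ be the set of sequences $(d_i)_{i=t}^N$ with $d_t^x=\xi$, $d^x_{i+1}=F_id_i$ and $D_id_i=0$. For $\kappa\ge1$, the data are *$\kappa$-regular* if for every $t$ in the interval:

- **(R1)** $|F_t|,|D_t|,|W_t|\le\kappa$, and $D_t^u$ has a right inverse of norm at most $\kappa$;
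- **(R2)** $\sum_{i\ge t}d_i^\top W_id_i\ge\|d\|_2^2/\kappa$ for all $d\in\mathcal T_t(0)$; and
- **(R3)** each $\mathcal T_t(\xi)$ contains some $d$ with $\|d\|_2\le\kappa|\xi|$.

Condition (R2) is second-order sufficiency and (R3) is stabilisability. Neither convexity nor open-loop stability is required.

## III. FilterDDP with a Stagewise Correction

In this section, we recall the algorithm of [1] and add two options to it.

### A. Backward Pass

At the current trajectory $\bar{\mathbf w}$, let $F_t=\nabla f_t(\bar y_t)$, $D_t=\nabla c_t(\bar y_t)$ and $\bar c_t=c_t(\bar y_t)$. Starting from $v_{N+1}=\bar\lambda_{N+1}=0$ and $P_{N+1}=0$, the pass forms

$$q_t=\nabla_yh_t(\bar w_t,v_{t+1}),\quad W_t=\nabla^2_{yy}h_t(\bar w_t,\nu_{t+1}),\quad Q_t=W_t+F_t^\top P_{t+1}F_t.\tag{3}$$

Here $\nu=\bar\lambda$ under the *adjoint rule*, and $\nu=v$ under the *value rule*. Writing $[B_t\ H_t]$ for the $u$-rows of $Q_t$, the pass solves

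$$K_t\begin{bmatrix}\alpha_t&\beta_t\\ \psi_t&\omega_t\end{bmatrix}=-\begin{bmatrix}q_t^u&B_t\\ \bar c_t&D_t^x\end{bmatrix},\qquad K_t=\begin{bmatrix}H_t&(D_t^u)^\top\\ D_t^u&0\end{bmatrix}.\tag{4}$$

If $K_t$ does not have inertia $(n_u,n_c,0)$, it is first *regularised* to that inertia by adding $\operatorname{diag}(\delta_wI,-\delta_cI)$ with $\delta_w,\delta_c\ge0$. With $T_t=\begin{bmatrix}I\\ \beta_t\end{bmatrix}$, the updates are

$$v_t=T_t^\top q_t+\omega_t^\top\bar c_t,\qquad P_t=T_t^\top Q_tT_t,\qquad\bar\lambda_t=\nabla_xh_t(\bar w_t,\bar\lambda_{t+1}).\tag{5}$$

The closed-loop matrix is $S_t=F_tT_t$. In the absence of regularisation, (4) and (5) give

$$D_tT_t=0,\qquad Q_tT_t+D_t^\top\omega_t=\begin{bmatrix}P_t\\0\end{bmatrix}.\tag{6}$$

### B. Forward Pass

*a) Trial points.* For $\gamma\in(0,1]$, the trajectory $\mathbf w^+(\gamma)$ is generated from $x_1^+=\hat x_1$ by

$$\begin{bmatrix}u_t^+\\ \phi_t^+\end{bmatrix}=\begin{bmatrix}\bar u_t\\ \bar\phi_t\end{bmatrix}+\gamma\begin{bmatrix}\alpha_t\\ \psi_t\end{bmatrix}+\begin{bmatrix}\beta_t\\ \omega_t\end{bmatrix}(x_t^+-\bar x_t),\qquad x_{t+1}^+=f_t(y_t^+).\tag{7}$$

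The *corrected point* $\hat{\mathbf w}$ is generated in the same way with $\gamma=1$, except that the update

$$\begin{bmatrix}u_t^+\\ \phi_t^+\end{bmatrix}\leftarrow\begin{bmatrix}u_t^+\\ \phi_t^+\end{bmatrix}-K_t^{-1}\begin{bmatrix}0\\ c_t(y_t^+)\end{bmatrix}\tag{8}$$

is applied once before $x_{t+1}^+$ is computed. We call $\mathbf w^+(1)$ and $\hat{\mathbf w}$ the *unit points*.

*b) Step acceptance.* Define

$$\mathcal L(\mathbf w)=\sum_t\big(\ell_t(y_t)+\phi_t^\top c_t(y_t)\big),\quad\theta(\mathbf w)=\sum_t|c_t(y_t)|_1,\quad m=\sum_t\big(\alpha_t^\top q_t^u+\psi_t^\top\bar c_t\big),\tag{9}$$

and write $\bar{\mathcal L},\bar\theta$ for the values at $\bar{\mathbf w}$. The *switching condition* is

$$\bar\theta<\theta_{\min},\qquad m<0,\qquad\gamma(-m)^{s_{\mathcal L}}>\delta\bar\theta^{s_\theta}.\tag{10}$$

If it holds, a trial point $\mathbf w'$ must satisfy the Armijo condition

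$$\mathcal L(\mathbf w')\le\bar{\mathcal L}+\eta_{\mathcal L}\gamma m.\tag{11}$$

Otherwise, it must satisfy

$$\theta(\mathbf w')\le(1-\gamma_\theta)\bar\theta\quad\text{or}\quad\mathcal L(\mathbf w')\le\bar{\mathcal L}-\gamma_{\mathcal L}\bar\theta.\tag{12}$$

In both cases it must lie outside the filter $\mathcal F$, which we regard as a set of trajectories. The filter grows by regions of the form

$$\mathcal R(\bar{\mathbf w})=\{\mathbf w:\ \theta(\mathbf w)\ge(1-\gamma_\theta)\bar\theta,\ \ \mathcal L(\mathbf w)\ge\bar{\mathcal L}-\gamma_{\mathcal L}\bar\theta\}.\tag{13}$$

### C. Complete Algorithm

**Algorithm 1.** *Given:* a trajectory $\mathbf w_0$; $\gamma_\theta,\gamma_{\mathcal L}\in(0,1)$; $\eta_{\mathcal L}\in(0,\frac12)$; $s_\theta>1$; $s_{\mathcal L}\ge1$; $\delta,\theta_{\min}\in(0,\infty)$; $\theta_{\max}\in(0,\infty]$; $\gamma^{\min}\in(0,\frac12]$.

1. *Initialise.* Set $k=0$ and $\mathcal F_0=\{\mathbf w:\theta(\mathbf w)\ge\theta_{\max}\}$.
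2. *Backward pass.* Stop if $\mathbf w_k$ is a KKT point. Otherwise apply (3)–(5) at $\bar{\mathbf w}=\mathbf w_k$.
3. *Line search.* Try $\mathbf w^+(1)$. If the correction is enabled, try $\hat{\mathbf w}$ next, testing it with $\gamma=1$. Then try $\mathbf w^+(\frac12),\mathbf w^+(\frac14),\dots$. The first acceptable point is $\mathbf w_{k+1}$. Fail if $\gamma$ falls below $\gamma^{\min}$.
4. *Update the filter.* If (10) fails for the accepted step, set $\mathcal F_{k+1}=\mathcal F_k\cup\mathcal R(\mathbf w_k)$. Otherwise set $\mathcal F_{k+1}=\mathcal F_k$. Increase $k$ and return to step 2.

*Differences to prior work.* With the adjoint rule and no correction, this is FilterDDP as described in [1, Sec. IV], with zero stopping tolerance and no iteration limit. The listing in [1] imposes (12) on every trial point, and our proofs cover that reading too. The value rule is the classical choice in DDP. The update (8) is a stagewise form of the second-order correction in [7]. It reuses the factorisation of $K_t$ and needs no further backward pass. Constraints are also enforced during the rollout in [14], by solving quadratic programs.

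## IV. Convergence Analysis

In this section, we first bound the backward pass uniformly in $N$. We then expand the trial points and the filter criteria around a solution, prove that a unit point is accepted, and deduce the main results.

**Assumptions 1.** The trajectory $\mathbf w^\star$ is a KKT point, and for some $\kappa\ge1$:

- **(1A)** $|\phi_t^\star|,|\lambda_t^\star|\le\kappa$, and on the ball $|y-y_t^\star|\le1/\kappa$ the first and second derivatives of $\ell_t,f_t,c_t$ are bounded by $\kappa$ and are $\kappa$-Lipschitz; and
- **(1B)** the data $(F_t^\star,D_t^\star,W_t^\star)_{t\in[N]}$ are $\kappa$-regular.

For fixed $N$, these follow from the assumptions of [1] (see Remark 1). Let $\mathcal T^\star$ be the space $\mathcal T_1(0)$ for the data at $\mathbf w^\star$, and define

$$\Omega(d)=\sum_td_t^\top W_t^\star d_t,\quad\Theta(d)=\sum_t\big|\nabla^2c_t(y_t^\star)[d_t,d_t]\big|_1,\quad\chi=\max_{0\ne d\in\mathcal T^\star}\frac{\Theta(d)}{\Omega(d)}.\tag{14}$$

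We set $\chi=0$ if $\mathcal T^\star=\{0\}$. Note that $\chi\le\sqrt{n_c}\,\kappa^2$ for every $N$. Reading an empty product as the identity, let

$$G=\max_t\sum_{i=t}^N\big|F_{i-1}^{\star x}\cdots F_t^{\star x}\big|\ge1,\qquad\Gamma=\begin{cases}G&\text{under the adjoint rule,}\\1&\text{under the value rule.}\end{cases}\tag{15}$$

Assumptions 1 are in force throughout this section. In Secs. IV-A and IV-B, all constants depend only on $\kappa$ and $n_c$. This includes the generic constant $C$ and those implied by $O(\cdot)$ or by "sufficiently small". Estimates in $\|\cdot\|_p$ hold uniformly for $p\in[1,\infty]$.

### A. Uniform Bounds for the Backward Pass

**Lemma 1.** *For $\kappa$-regular data, no $K_t$ needs regularisation, and $K_t^{-1},\beta_t,\omega_t,P_t$ are $O(1)$. Furthermore, $|S_{i-1}\cdots S_t|\le C\sigma^{i-t}$ for $t\le i\le N$, with a constant $\sigma<1$.*

*Proof.* Suppose that $K_i$ is invertible for all $i\ge t$. Any $d\in\mathcal T_t(\xi)$ can be written as $d_i=T_id_i^x+(0,\mu_i)$ with $D_i^u\mu_i=0$. By (6), $d_i^\top Q_id_i=(d_i^x)^\top P_id_i^x+\mu_i^\top H_i\mu_i$. Summing over $i$ and using the definition of $Q_i$ yields

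$$\sum_{i\ge t}d_i^\top W_id_i=\xi^\top P_t\xi+\sum_{i\ge t}\mu_i^\top H_i\mu_i.\tag{16}$$

Take $\mu\in\ker D_{t-1}^u$, start from $d_{t-1}=(0,\mu)$ and continue with $\mu_i=0$. This sequence lies in $\mathcal T_{t-1}(0)$, and by (16) its quadratic cost is $\mu^\top H_{t-1}\mu$. Hence $\mu^\top H_{t-1}\mu\ge|\mu|^2/\kappa$ by (R2). Since $D^u_{t-1}$ has full row rank, $K_{t-1}$ has inertia $(n_u,n_c,0)$ [15, Ch. 16]. Backward induction, starting from the empty case $t=N+1$, proves the first claim.

By (16), the closed-loop sequence $d^\circ\in\mathcal T_t(\xi)$, for which all $\mu_i=0$, minimises the quadratic cost on $\mathcal T_t(\xi)$. It is therefore $W$-orthogonal to $\mathcal T_t(0)$. For $d$ as in (R3),

$$\|d-d^\circ\|_2^2/\kappa\le\sum_i(d_i-d_i^\circ)^\top W_id_i\le\kappa^2|\xi|\,\|d-d^\circ\|_2,$$

so $\|d^\circ\|_2\le2\kappa^3|\xi|$. This bounds $\beta_t$ and $P_t$ for every $t$, and hence $Q_t$. A system with matrix $K_t$ can be solved using only the right inverse of $D_t^u$, the inverse of $H_t$ reduced to $\ker D_t^u$, and products with $H_t$. All of these are bounded, so $K_t^{-1}$ and $\omega_t$ are bounded.

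For the decay we use Datko's argument [12]. Let $E_i=\sum_{j\ge i}|d_j^\circ|^2$. Applying the bound on $d^\circ$ from stage $i$ gives $E_i\le4\kappa^6(E_i-E_{i+1})$. The claim follows with $\sigma^2=1-1/(4\kappa^6)$. ∎

Suppose that $z_{t+1}=S_tz_t+b_t$ with zero initial value, or that $z_t=S_t^\top z_{t+1}+b_t$ with zero terminal value. Lemma 1 and Young's convolution inequality give, on any subinterval,

$$\|z\|_p\le C\|b\|_p.\tag{17}$$

**Lemma 2.** *The operator $\mathcal A_td=\big(d_t^x,\,(d_{i+1}^x-F_i^\star d_i)_{t\le i<N},\,(D_i^\star d_i)_{t\le i\le N}\big)$ has a right inverse $\mathcal A_t^\dagger$ with $\ell_2$ operator norm $O(1)$. Moreover, there are constants $\rho>0$ and $\kappa'$ such that any data on $[t_0,N]$ whose matrices are each within $\rho$ of those at $\mathbf w^\star$ are $\kappa'$-regular.*

*Proof.* To solve $\mathcal A_td=(\xi,b,b')$, use the gains at $\mathbf w^\star$ and set $d_i=T_id_i^x+(0,\mu_i)$, where $\mu_i$ is the right inverse of $D_i^{\star u}$ applied to $b_i'$. Then $d_{i+1}^x=S_id_i^x+O(|b_i|+|b_i'|)$. Lemma 1 and (17) bound $d$.

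The corresponding operator $\tilde{\mathcal A}_t$ for the perturbed data is within $2\rho$ of $\mathcal A_t$. For small $\rho$, it has the bounded right inverse $\mathcal A_t^\dagger(\tilde{\mathcal A}_t\mathcal A_t^\dagger)^{-1}$, which gives (R3). The same argument for $D_t^u$ gives (R1). If $\tilde{\mathcal A}_td=0$, then $d'=d-\mathcal A_t^\dagger\mathcal A_td$ lies in $\ker\mathcal A_t$, and $\|d'-d\|_2\le C\rho\|d\|_2$. The perturbed quadratic cost of $d$ is thus at least $(1/\kappa-C\rho)\|d\|_2^2$, which gives (R2). ∎

### B. Analysis of One Iteration

For the current trajectory $\bar{\mathbf w}$, we write

$$e=\bar{\mathbf w}-\mathbf w^\star,\qquad a=\Gamma\|e\|_\infty,\qquad X=\|e^y\|_2^2,\qquad U=X+\bar\theta.$$

The multiplier error can be much larger than the primal error. To control the acceptance tests, we therefore need remainders which vanish with $e^y$, as in the standard analysis of Newton's method for KKT systems.

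**Proposition 1.** *If $a$ is sufficiently small, the data of the backward pass are $\kappa'$-regular, and*

$$\begin{bmatrix}\alpha_t\\ \psi_t\end{bmatrix}=-\begin{bmatrix}e_t^u\\ e_t^\phi\end{bmatrix}+\begin{bmatrix}\beta_t\\ \omega_t\end{bmatrix}e_t^x+b_t,\qquad\|b\|_p\le Ca\|e^y\|_p.\tag{18}$$

*Proof.* Let $r_t=\nabla_yh_t(\bar w_t,\lambda^\star_{t+1})-(\lambda_t^\star,0)$ and $e^x_{N+1}=0$. Since $h_t$ is affine in $\phi$, Taylor's theorem and (2) give

$$\begin{gathered}r_t=W_t^\star e_t^y+D_t^\top e_t^\phi+O(|e_t^y|^2),\\ \bar c_t=D_te_t^y+O(|e_t^y|^2),\qquad e_{t+1}^x=F_te_t^y+O(|e_t^y|^2).\end{gathered}\tag{19}$$

The data at stage $t$ differ from those at $\mathbf w^\star$ by $O(|e_t|+|\nu_{t+1}-\lambda^\star_{t+1}|)$. We first show that this is $O(a)$.

Under the adjoint rule, $\bar\lambda_t-\lambda_t^\star=r_t^x+(F_t^x)^\top(\bar\lambda_{t+1}-\lambda^\star_{t+1})$. Substituting $F_t^x=F_t^{\star x}+O(\|e\|_\infty)$ and unrolling the recursion yields

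$$\|\bar\lambda-\lambda^\star\|_\infty\le Ca\,(1+\|\bar\lambda-\lambda^\star\|_\infty).$$

Hence $\|\bar\lambda-\lambda^\star\|_\infty=O(a)$ for small $a$.

Under the value rule, we use backward induction. The data at stage $N$ are within $\rho$ of those at $\mathbf w^\star$, since $\nu_{N+1}=0$. Suppose that this holds on $[t,N]$. By (3) and (5),

$$v_i-\lambda_i^\star=S_i^\top(v_{i+1}-\lambda^\star_{i+1})+T_i^\top r_i+\omega_i^\top\bar c_i,\qquad i\ge t.$$

Lemmas 1 and 2 and (17) give $|v_t-\lambda_t^\star|\le C\|e\|_\infty$, with $C$ independent of $t$. For small $a$, the data at stage $t-1$ are then also within $\rho$, which continues the induction.

Under either rule, the data are thus $\kappa'$-regular and $W_t=W_t^\star+O(a)$. Now let $\pi_t=v_t-\lambda_t^\star-P_te_t^x$, the quantity estimated for fixed $N$ in [1, Prop. 1]. By (19),

$$\begin{aligned}q_t-(\lambda_t^\star,0)&=r_t+F_t^\top(P_{t+1}e^x_{t+1}+\pi_{t+1})\\ &=Q_te_t^y+D_t^\top e_t^\phi+F_t^\top\pi_{t+1}+O(a|e_t^y|).\end{aligned}\tag{20}$$

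Multiply by $T_t^\top$, add $\omega_t^\top\bar c_t$, and use (5), (6) and (19). This yields $\pi_t=S_t^\top\pi_{t+1}+O(a|e_t^y|)$. Since $\pi_{N+1}=0$, (17) gives $\|\pi\|_p\le Ca\|e^y\|_p$.

Finally, the $u$-rows of (20) and the expansion of $\bar c_t$ read

$$\begin{bmatrix}q_t^u\\ \bar c_t\end{bmatrix}=K_t\begin{bmatrix}e_t^u\\ e_t^\phi\end{bmatrix}+\begin{bmatrix}B_t\\ D_t^x\end{bmatrix}e_t^x+O(|\pi_{t+1}|+a|e_t^y|).$$

Multiplying by $-K_t^{-1}$ proves (18). ∎

**Proposition 2.** *There is a constant $M\ge1$ such that, for sufficiently small $a$ and all $\gamma\in(0,1]$,*

$$\|\mathbf w^+(\gamma)-\mathbf w^\star-(1-\gamma)e\|_p\le M\gamma a\|e^y\|_p,\qquad\|\hat{\mathbf w}-\mathbf w^\star\|_p\le Ma\|e^y\|_p.\tag{21}$$

*Furthermore, both unit points have $\theta\le MX$, and*

$$\theta(\mathbf w^+(1))=\tfrac12\Theta(e^y)+O(aX),\qquad\theta(\hat{\mathbf w})=O(aX).\tag{22}$$

*Proof.* We treat both forward passes together. Let $\Delta_t$ be the value of $w_t^+-\bar w_t$ before (8) is applied. Let $\Delta_t'$ be the change made by (8), which is zero in the uncorrected pass. Put $\zeta_t=\Delta_t+\gamma e_t$. Then $\zeta_1^x=0$, and (7) and (18) give

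$$(\zeta_t^u,\zeta_t^\phi)=(\beta_t\zeta_t^x,\ \omega_t\zeta_t^x)+\gamma b_t.\tag{23}$$

Consider a stage at which $|\zeta_t|\le\|e\|_\infty$, so that $|\Delta_t|\le2a$ and (1A) applies. By (4), $D_t\Delta_t^y=-\gamma\bar c_t$. For $\gamma=1$ it follows that

$$c_t(\bar y_t+\Delta_t^y)=\tfrac12\nabla^2c_t(y_t^\star)[\Delta_t^y,\Delta_t^y]+O(a|\Delta_t^y|^2).\tag{24}$$

Hence $\Delta_t'=O(|\Delta_t^y|^2)$ in both passes. Expanding $f_t$ and using (19) and (23) yields

$$\begin{aligned}\zeta_{t+1}^x&=F_t\zeta_t^y+O(|\Delta_t^y|^2+\gamma|e_t^y|^2)\\ &=S_t\zeta_t^x+O(\gamma|b_t|+\gamma a|e_t^y|+a|\zeta_t|).\end{aligned}$$

If $|\zeta_i|\le\|e\|_\infty$ for all $i<t$, then (17), (18) and (23) give

$$\|\zeta_{1:t}\|_p\le C\gamma a\|e^y\|_p+Ca\|\zeta_{1:t}\|_p.$$

For small $a$ the last term can be absorbed, and the case $p=\infty$ gives $|\zeta_t|\le\|e\|_\infty$. By induction on $t$, we obtain $\|\zeta\|_p\le C\gamma a\|e^y\|_p$. Consequently, $\|\Delta^y\|_p\le C\|e^y\|_p$ and $\|\Delta'\|_p\le Ca\|e^y\|_p$. This proves (21).

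For $\gamma=1$ we have $\|\Delta^y+e^y\|_2\le Ca\sqrt X$, so summing the 1-norms of (24) gives the first part of (22). In the corrected pass, (8) gives $D_t(\Delta_t')^y=-c_t(\bar y_t+\Delta_t^y)$. The remaining violation at stage $t$ is therefore $O\big((|\Delta_t^y|+|\Delta_t'|)|\Delta_t'|\big)=O(|\Delta_t^y|^3)$, which sums to $O(aX)$. Enlarging $M$ gives $\theta\le MX$. ∎

**Proposition 3.** *Let $\mathcal L^\star=\mathcal L(\mathbf w^\star)$, and let $\mathbf w'$ be either unit point. For sufficiently small $a$,*

$$\bar{\mathcal L}-\mathcal L^\star=\tfrac12\Omega(e^y)+O(aU),\quad\mathcal L(\mathbf w')-\mathcal L^\star=O(a^2X),\quad m=-\Omega(e^y)+O(aU),\tag{25}$$

$$\Omega(e^y)\ge X/\kappa-C\sqrt a\,U,\qquad\Theta(e^y)\le\chi\,\Omega(e^y)+C\sqrt a\,U.\tag{26}$$

*Proof.* Both $\bar{\mathbf w}$ and $\mathbf w^\star$ satisfy the dynamics, so

$$\bar{\mathcal L}-\mathcal L^\star=\sum_t\Big(h_t(\bar y_t,\phi_t^\star,\lambda^\star_{t+1})-h_t(w_t^\star,\lambda^\star_{t+1})-(\lambda_t^\star)^\top e_t^x\Big)+\sum_t\bar c_t^\top e_t^\phi.$$

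By (2), the first sum is $\frac12\Omega(e^y)+O(aX)$. The second is $O(a\bar\theta)$. This proves the first estimate in (25). The same identity shows that $\mathcal L(\mathbf w)-\mathcal L^\star=O(\|\mathbf w-\mathbf w^\star\|_2^2)$ for every nearby trajectory. With (21), this proves the second estimate.

Let $d$ be the derivative of $\mathbf w^+(\gamma)$ at $\gamma=0$. It satisfies

$$d_1^x=0,\quad d_t^y=T_td_t^x+(0,\alpha_t),\quad d_t^\phi=\psi_t+\omega_td_t^x,\quad d_{t+1}^x=F_td_t^y.$$

By (5), the $t$-th term of $m$ equals $q_t^\top d_t^y+\bar c_t^\top d_t^\phi-v_t^\top d_t^x$. Substitute $q_t=r_t+(\lambda_t^\star,0)+F_t^\top(v_{t+1}-\lambda_{t+1}^\star)$. The terms in $v-\lambda^\star$ telescope. Using (19) and $D_td_t^y=-\bar c_t$, we find

$$m=\sum_t\big(r_t^\top d_t^y+\bar c_t^\top d_t^\phi\big)=\sum_t\Big((e_t^y)^\top W_t^\star d_t^y+\bar c_t^\top(d_t^\phi-e_t^\phi)+O(|e_t^y|^2|d_t^y|)\Big).$$

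Dividing (21) by $\gamma$ and letting $\gamma\to0$ gives $\|d+e\|_p\le Ma\|e^y\|_p$. The cases $p=2$ and $p=\infty$ yield the third estimate.

For (26), note that $\|\bar c\|_2^2\le\|\bar c\|_\infty\bar\theta\le Ca\bar\theta$. Taylor's theorem at $\mathbf y^\star$ then gives $\|\mathcal A_1e^y\|_2^2\le CaU$. Thus $d'=e^y-\mathcal A_1^\dagger\mathcal A_1e^y$ lies in $\mathcal T^\star$, and $\|d'-e^y\|_2\le C\sqrt{aU}$. Each of $\Omega$, $\Theta$ and $\|\cdot\|_2^2$ changes by $O(\sqrt a\,U)$ between $e^y$ and $d'$. Applying (R2) and (14) to $d'$ proves (26). ∎

### C. Acceptance of Unit Steps

Let $\mathbf w^\circ=\hat{\mathbf w}$ and $\chi_0=0$ if the correction is enabled. Otherwise let $\mathbf w^\circ=\mathbf w^+(1)$ and $\chi_0=\chi$.

**Assumptions 2.** The parameters satisfy

$$s_{\mathcal L}\ge s_\theta,\qquad\Lambda:=1-\frac{\gamma_{\mathcal L}\chi_0}{1-\gamma_\theta}>0.$$

The second condition holds automatically when the correction is enabled. Assumptions 2 are in force for the rest of this section. Constants may now also depend on $\gamma_\theta,\gamma_{\mathcal L},\eta_{\mathcal L},s_\theta,s_{\mathcal L},\delta,\theta_{\min}$ and a positive lower bound for $\Lambda$. They remain independent of $N$.

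**Lemma 3.** *If $a$ is sufficiently small and (10) holds for $\gamma=1$, then both unit points satisfy (11).*

*Proof.* By (10), $|m|^{s_{\mathcal L}}>\delta\bar\theta^{s_\theta}\ge\delta\theta_{\min}^{s_\theta-s_{\mathcal L}}\bar\theta^{s_{\mathcal L}}$, so $\bar\theta\le C|m|$. By (25) and (26), $X\le\kappa|m|+C\sqrt a\,U$. Adding these bounds gives $U\le C|m|$ for small $a$. Now (25) yields $\mathcal L(\mathbf w')-\bar{\mathcal L}=\frac12m+O(a|m|)$. The claim follows since $m<0$ and $\eta_{\mathcal L}<\frac12$. ∎

It remains to treat (12) and the filter. For $\epsilon\in(0,1)$, let $\mathcal B$ be the set of trajectories with $\Gamma\|\mathbf w-\mathbf w^\star\|_\infty\le\epsilon$, and define

$$Z(\mathbf w)=\Theta(\mathbf y-\mathbf y^\star)+\sqrt\epsilon\,\|\mathbf y-\mathbf y^\star\|_2^2.$$

**Lemma 4.** *Let $\epsilon$ be sufficiently small. If $\bar{\mathbf w},\tilde{\mathbf w}\in\mathcal B$, $Z(\bar{\mathbf w})\le Z(\tilde{\mathbf w})$ and $\tilde{\mathbf y}\ne\mathbf y^\star$, then the point $\mathbf w^\circ$ computed at $\bar{\mathbf w}$ lies outside $\mathcal R(\tilde{\mathbf w})$.*

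*Proof.* A tilde marks quantities at $\tilde{\mathbf w}$, and $C$ does not depend on $\epsilon$. The inequality for $Z$ gives $\sqrt\epsilon X\le C\tilde X$ and $\Theta(e^y)\le\Theta(\tilde e^y)+\sqrt\epsilon\tilde X$. In particular, $aX\le C\sqrt\epsilon\tilde X$. By (22) and (25),

$$\theta(\mathbf w^+(1))\le\tfrac12\Theta(\tilde e^y)+C\sqrt\epsilon\tilde X,\quad\theta(\hat{\mathbf w})\le C\sqrt\epsilon\tilde X,\quad\mathcal L(\mathbf w^\circ)-\mathcal L^\star\le C\sqrt\epsilon\tilde X.$$

Suppose that $\mathbf w^\circ\in\mathcal R(\tilde{\mathbf w})$. Then $(1-\gamma_\theta)\tilde\theta\le\theta(\mathbf w^\circ)\le C\tilde X$, so $\tilde U\le C\tilde X$. Applying (26) at $\tilde{\mathbf w}$ sharpens this bound to

$$(1-\gamma_\theta)\tilde\theta\le\tfrac12\chi_0\,\Omega(\tilde e^y)+C\sqrt\epsilon\tilde X.$$

Using (25) and (26) at $\tilde{\mathbf w}$ once more,

$$\mathcal L(\tilde{\mathbf w})-\gamma_{\mathcal L}\tilde\theta-\mathcal L(\mathbf w^\circ)\ge\frac\Lambda2\Omega(\tilde e^y)-C\sqrt\epsilon\tilde X\ge\Big(\frac\Lambda{2\kappa}-C\sqrt\epsilon\Big)\tilde X.$$

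The right-hand side is positive for small $\epsilon$, which contradicts (13). ∎

We now fix $\epsilon$ so small that all the preceding results apply on $\mathcal B$, that $M\epsilon\le\frac12$, and that $Z(\mathbf w')\le Z(\bar{\mathbf w})$ for both unit points $\mathbf w'$. The last requirement can be met because $Z(\mathbf w')\le C\epsilon^2X$ by (21), while $Z(\bar{\mathbf w})\ge\sqrt\epsilon X$.

**Proposition 4.** *Let $k_0\le k$, and suppose that $\theta\ge\theta_0$ on $\mathcal F_{k_0}$. Suppose also that*

1. *$\mathbf w_j\in\mathcal B$ and $Z(\mathbf w_k)\le Z(\mathbf w_j)$ for $k_0\le j\le k$;*
2. *$\mathbf y_j\ne\mathbf y^\star$ for $k_0\le j<k$; and*
3. *$M\|\mathbf y_k-\mathbf y^\star\|_2^2<\theta_0$.*

*Then every line search from iteration $k$ onwards accepts a unit point, and the iterates remain in $\mathcal B$.*

*Proof.* Consider $\mathbf w^\circ$ at iteration $k$. It lies outside $\mathcal F_{k_0}$, since $\theta(\mathbf w^\circ)\le MX<\theta_0$. By Lemma 4, it lies outside $\mathcal R(\mathbf w_j)$ for $k_0\le j<k$. Hence it lies outside $\mathcal F_k$.

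If $\mathbf y_k\ne\mathbf y^\star$, Lemma 4 with $\tilde{\mathbf w}=\mathbf w_k$ gives (12). If $\mathbf y_k=\mathbf y^\star$, both unit points equal $\mathbf w^\star$ by (21), and (12) holds because both violations are zero. Lemma 3 gives (11) whenever it is required. Thus $\mathbf w^\circ$ is acceptable, and the line search returns one of the unit points.

If $\mathbf y_k=\mathbf y^\star$, the algorithm then stops at $\mathbf w^\star$. Otherwise, (21) and the choice of $\epsilon$ show that the three hypotheses hold for $k+1$. ∎

### D. Main Results

We can now establish the quadratic rate for the complete algorithm.

**Theorem 1.** *Under Assumptions 1 and 2, there are $\epsilon,M>0$, independent of $N$ and with $M\epsilon\le\frac12$, for which the following holds. If*

$$\Gamma\|\mathbf w_0-\mathbf w^\star\|_\infty\le\epsilon\quad\text{and}\quad M\|\mathbf y_0-\mathbf y^\star\|_2^2<\theta_{\max},$$

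*then Algorithm 1 never regularises, backtracks or fails. At every iteration, and for every $p\in[1,\infty]$,*

$$\|\mathbf w_{k+1}-\mathbf w^\star\|_p\le M\,\Gamma\,\|\mathbf w_k-\mathbf w^\star\|_\infty\|\mathbf y_k-\mathbf y^\star\|_p\le\tfrac12\|\mathbf w_k-\mathbf w^\star\|_p.\tag{27}$$

*The condition involving $\theta_{\max}$ is automatic if $\theta_{\max}\ge N$.*

*Proof.* Apply Proposition 4 with $k_0=k=0$ and $\theta_0=\theta_{\max}$. Proposition 1 and Lemma 1 exclude regularisation, and (21) gives (27). Finally, $M\|\mathbf y_0-\mathbf y^\star\|_2^2\le MN\epsilon^2<N$. ∎

Under the value rule, (27) gives $M\|\mathbf w_k-\mathbf w^\star\|_\infty\le2^{-2^k}$. Accuracy $\tau$ at every stage is thus reached in $O(\log\log(1/\tau))$ iterations, uniformly in $N$. Each iteration uses one backward pass and at most two forward passes.

**Remark 1.** The assumptions of [1] are Lipschitz second derivatives, full row rank of $D_t^u$, and positivity of $H_t$ on $\ker D_t^u$. By (16), they make the quadratic cost positive definite on each $\mathcal T_t(0)$. For fixed $N$, they therefore imply Assumptions 1 for some $\kappa$. The estimate of [1, Thm. 3] follows from (21) with $p=2$ and $\gamma=1$.

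The next result allows the filter to contain regions from any earlier part of the run.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathbf w_0$ be any trajectory.*

1. *If Algorithm 1 generates an infinite sequence with limit point $\mathbf w^\star$, then $\mathbf w_k\to\mathbf w^\star$. For all large $k$, a unit point is accepted and (27) holds.*
2. *Suppose that $\gamma^{\min}$ may vary with $k$ in $[0,1]$, and that failure at an infeasible iterate is replaced by a restoration phase, as in [2]. This phase adds $\mathcal R(\mathbf w_k)$ to the filter and returns an arbitrary trajectory. If the run is infinite and $\mathbf w_k\to\mathbf w^\star$, then for all large $k$ a unit point is accepted and (27) holds. In particular, restoration occurs finitely often.*

*Proof.* In case 1, some iterate lies in $\mathcal B$. By (21), each later step multiplies $\|\mathbf w_k-\mathbf w^\star\|_\infty$ by at most $1-\gamma^{\min}/2$. Hence $\mathbf w_k\to\mathbf w^\star$ in both cases. Choose $k_0$ such that $\mathbf w_k\in\mathcal B$ for all $k\ge k_0$.

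We claim that $m<0$ at every feasible iterate of an infinite run. When $\bar c=0$, the possibly regularised system (4) gives $D_t^u\alpha_t=\delta_c\psi_t$, and

$$-\alpha_t^\top q_t^u=\begin{cases}\alpha_t^\top(H_t+\delta_wI)\alpha_t,\ \text{ with }\alpha_t\in\ker D_t^u,&\delta_c=0,\\ \alpha_t^\top\big(H_t+\delta_wI+\delta_c^{-1}(D_t^u)^\top D_t^u\big)\alpha_t,&\delta_c>0.\end{cases}$$

The inertia condition makes this positive unless $\alpha_t=0$. So either $m<0$, or all $\alpha_t$ vanish.

In the latter case, all trial points have the same $\mathbf y$, $\theta$ and $\mathcal L$. The line search therefore accepts $\mathbf w^+(1)$ or accepts nothing. Moreover, $\delta_c\psi_t=0$, so (4) and (5) give $q_t+D_t^\top\psi_t=(v_t,0)$. This is (2) at $\mathbf w^+(1)$, with multipliers $v_t$. The run would thus be finite, which proves the claim.

It follows that (10) holds at every feasible iterate, so only infeasible iterates contribute regions to the filter. Hence $\theta\ge\theta_0$ on $\mathcal F_{k_0}$ for some $\theta_0>0$. Also, $\mathbf y_k\ne\mathbf y^\star$ for $k\ge k_0$, since otherwise (25) would give $m=0$ at a feasible iterate.

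The sequence $(Z(\mathbf w_k))_{k\ge k_0}$ is therefore positive and tends to zero, so it attains a new minimum infinitely often. Proposition 4 applies at any sufficiently late such index, and (21) then gives (27). ∎

## V. Sharpness of the Results

In this section, we examine in turn the threshold on $\chi$, the condition on the exponents and the factor $\Gamma$.

### A. The Curvature Threshold

**Proposition 5.** *Consider any problem satisfying Assumptions 1. If $s_{\mathcal L}>s_\theta$ and $\gamma_{\mathcal L}\chi>1-\gamma_\theta$, then there are trajectories arbitrarily close to $\mathbf w^\star$ at which $\mathbf w^+(1)$ is rejected. Without the correction, any next iterate retains at least a quarter of the error.*

*Proof.* Choose $d\in\mathcal T^\star$ and $\vartheta>0$ with

$$\Omega(d)<2\gamma_{\mathcal L}\vartheta,\qquad2(1-\gamma_\theta)\vartheta<\Theta(d).$$

The constraint map of (1) has the surjective derivative $\mathcal A_1$ at $\mathbf y^\star$, and its value at $\mathbf y^\star+\tau d$ is $O(\tau^2)$. By the inverse function theorem, for small $\tau>0$ there is a trajectory with $\bar{\mathbf y}=\mathbf y^\star+\tau d+O(\tau^2)$, $\bar\phi=\phi^\star$ and $\bar\theta=\vartheta\tau^2$.

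By (25), $m=O(\tau^2)$, so (10) fails for small $\tau$. By (22) and (25),

$$\theta(\mathbf w^+(1))=\tfrac12\Theta(d)\tau^2+o(\tau^2),\qquad\bar{\mathcal L}-\mathcal L(\mathbf w^+(1))=\tfrac12\Omega(d)\tau^2+o(\tau^2).$$

Both alternatives in (12) thus fail. The last claim follows from (21) with $\gamma\le\frac12$ and $Ma\le\frac12$. ∎

The rejection can recur at every iteration. Take $N=1$, ignore the state, and let $u=(u_1,u_2)$ denote the components of the control. For $\chi>0$, consider

$$\ell=\tfrac12u_1^2,\qquad c=u_2+\tfrac12\chi u_1^2.\tag{28}$$

Assumptions 1 hold at $\mathbf w^\star=0$, and $\chi$ agrees with (14).

**Proposition 6.** *Let $s_{\mathcal L}>s_\theta$, $\gamma_\theta<\frac34$ and $\gamma_{\mathcal L}\chi>1$. On (28), Algorithm 1 without the correction converges only linearly from starting points arbitrarily close to $\mathbf w^\star$.*

*Proof.* Let $u=(\tau,-\chi\tau^2)$ and $\phi=0$, with $\tau>0$ small. Then

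$$\bar\theta=\tfrac12\chi\tau^2,\qquad\bar{\mathcal L}=\tfrac12\tau^2,\qquad\alpha=(-\tau,\tfrac32\chi\tau^2),\qquad\psi=0,\qquad m=-\tau^2.$$

Condition (10) fails for every $\gamma\le1$. The full step has $\theta=\bar\theta$ and $\mathcal L=0>\bar{\mathcal L}-\gamma_{\mathcal L}\bar\theta$, so it is rejected.

The half step gives a point of the same form, with $\tau$ replaced by $\tau/2$. Its violation $\bar\theta/4$ is below $1-\gamma_\theta$ times that of every iterate so far, so it is accepted. By induction, $u_1=2^{-k}\tau$ at iteration $k$. ∎

The parameter values published in [8] are $s_{\mathcal L}=2.3$, $s_\theta=1.1$ and $\gamma_\theta=\gamma_{\mathcal L}=10^{-5}$. For these, Theorems 1 and 2 cover the unmodified FilterDDP whenever $\chi<99\,999$. Since $\chi$ is proportional to the scale of the constraints, any problem with $\chi>0$ crosses the threshold after rescaling.

### B. The Switching Exponents

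**Proposition 7.** *If $s_{\mathcal L}<s_\theta$, then for every $\chi>0$, problem (28) has trajectories arbitrarily close to $\mathbf w^\star$ at which both unit points are rejected.*

*Proof.* Fix a small $\phi<0$. For $u_1\ne0$, choose $u_2$ so that $c=u_1^2/(2|\phi|)$. Then $\bar{\mathcal L}=0$. Solving (4) gives $\psi=-\phi$ and $\alpha_1=-u_1/(1+\chi\phi)$, and hence

$$m=-\frac{u_1^2}{1+\chi\phi}-2\phi c=\frac{\chi\phi}{1+\chi\phi}\,u_1^2<0.$$

Both $-m$ and $\bar\theta$ are fixed positive multiples of $u_1^2$, so (10) holds with $\gamma=1$ for small $u_1$. The correction (8) changes only $u_2$. Both unit points therefore have a zero multiplier and $\mathcal L\ge0$, which violates (11). ∎

### C. Dependence on the Horizon

Let $n_x=n_u=1$, with no stage constraints, and consider

$$\hat x_1=0,\qquad z=2x+u,\qquad\ell_t=\tfrac12z^2,\qquad f_t=z+\tfrac12z^2\quad(t<N).\tag{29}$$

The solution is $\mathbf w^\star=0$, and $G=2^N-1$. On $\mathcal T_t(0)$, the quadratic cost is $\sum z_i^2$, while $d_{i+1}^x=z_i$ and $d_i^u=z_i-2d_i^x$. Hence $\|d\|_2^2\le10\sum z_i^2$, which gives (R2). The control $d_t^u=-2\xi$ gives (R3). Assumptions 1 thus hold with $\kappa$ independent of $N$.

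**Proposition 8.** *Let $0<\tau\le\frac14$, and start Algorithm 1 on (29) from the trajectory with $z_t=\tau$ for all $t$, for which $\|\mathbf w_0\|_\infty\le2\tau$. Under the value rule, $\mathbf w_1=\mathbf w^\star$. Under the adjoint rule, whichever step sizes are used,*

$$\|\mathbf w_1\|_\infty\ge\tfrac\tau2\min\{1,(G-1)\tau\},\qquad\|\mathbf w_k\|_\infty\ge\tfrac\tau2\ \text{ for all }k\le\frac{N-1}{\lceil\log_2(8/\tau)\rceil}.$$

*Proof.* As long as $\nu\ge0$, backward induction in (3)–(5) gives $P_t=0$, $v_t=0$, $\beta_t=-2$ and $\alpha_t=-z_t/(1+\nu_{t+1})$. The forward pass then yields

$$z_t^+=z_t\Big(1-\frac\gamma{1+\nu_{t+1}}\Big).$$

Under the value rule $\nu=0$, so $\mathbf w^+(1)=0$. This step changes $\mathcal L$ by $m/2$ and is accepted.

Under the adjoint rule, $\bar\lambda_t=2z_t+2(1+z_t)\bar\lambda_{t+1}$. Hence $0\le z_t\le\tau$ at every iteration, and

$$\bar\lambda_{t+1}\ge\sum_{i>t}2^{i-t}z_i.$$

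At the first iteration, $\bar\lambda_2\ge(G-1)\tau$. Since the first control equals $z_1$, this proves the first bound.

Let $l=\lceil\log_2(8/\tau)\rceil$. We show by induction on $k$ that $z_t\ge\tau/2$ at iteration $k$ whenever $t\le N-kl$. This is clear for $k=0$. At each iteration $j<k$, the inductive hypothesis at stage $N-jl$ gives $\bar\lambda_{t+1}\ge2^{(k-j)l}\tau/2$. That iteration therefore lowers $z_t$ by at most $2^{1-(k-j)l}$. The total decrease is at most $2^{2-l}\le\tau/2$, which completes the induction. Taking $t=1$ proves the second bound. ∎

The first bound shows that the factor $\Gamma=G$ in (27) is optimal up to a constant. The second shows that, within any fixed maximum-norm distance of the solution, the adjoint rule can need a number of iterations proportional to $N$. These are local statements. They do not conflict with the better robustness of the adjoint rule observed in the experiments of [1].

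## VI. Conclusion and Future Work

We have proved quadratic convergence of FilterDDP without assuming that full steps are accepted. The original method attains this rate below a sharp curvature threshold, and a stagewise correction extends it to every regular solution. With the value rule, both the rate and the region of unit steps are uniform in the horizon.

For the uncorrected method, we have not settled the boundary case $\gamma_{\mathcal L}\chi=1-\gamma_\theta$, nor the case $s_{\mathcal L}=s_\theta$ above the threshold. Other directions for future work are rank-deficient stage constraints, the interior point extension of [1], and a numerical evaluation of the correction on contact-implicit problems.

## References

[1] M. Xu, S. Gould and I. Shames, "Line-search filter differential dynamic programming for optimal control with nonlinear equality constraints," arXiv:2504.08278.

[2] M. Xu and I. Shames, "Global convergence of a line-search filter differential dynamic programming method," arXiv:2606.01487, 2026.

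[3] D. H. Jacobson and D. Q. Mayne, *Differential Dynamic Programming*. Elsevier, 1970.

[4] D. M. Murray and S. J. Yakowitz, "Differential dynamic programming and Newton's method for discrete optimal control problems," *J. Optim. Theory Appl.*, vol. 43, 1984.

[5] A. Pavlov, I. Shames and C. Manzie, "Interior point differential dynamic programming," *IEEE Trans. Control Syst. Technol.*, vol. 29, 2021.

[6] V. Roulet, S. Srinivasa, M. Fazel and Z. Harchaoui, "On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control," arXiv:2204.02322.

[7] A. Wächter and L. T. Biegler, "Line search filter methods for nonlinear programming: Local convergence," *SIAM J. Optim.*, vol. 16, 2005.

[8] A. Wächter and L. T. Biegler, "On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming," *Math. Program.*, vol. 106, 2006.

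[9] S. Ulbrich, "On the superlinear local convergence of a filter-SQP method," *Math. Program.*, vol. 100, 2004.

[10] C. Gu and D. Zhu, "A secant algorithm with line search filter method for nonlinear optimization," *Appl. Math. Model.*, vol. 35, 2011.

[11] S. Na and M. Anitescu, "Exponential decay in the sensitivity analysis of nonlinear dynamic programming," *SIAM J. Optim.*, vol. 30, 2020.

[12] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM J. Math. Anal.*, vol. 3, 1972.

[13] J. Hauser, "A projection operator approach to the optimization of trajectory functionals," in *Proc. IFAC World Congress*, 2002.

[14] Z. Xie, C. K. Liu and K. Hauser, "Differential dynamic programming with nonlinear constraints," in *Proc. IEEE ICRA*, 2017.

[15] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.
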